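# A Distribution-Free Dichotomy for A Priori Local Metrics in the k-Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

A k-Nearest Neighbor rule may be supplied, at every point of an $L$-dimensional observation space, with a metric fitted to the unknown distribution. We ask whether training samples can replace this knowledge. The supplied metrics are rated by the usual bias–variance bound on the mean square error of the estimated class probability, with the bias measured over each neighborhood enlarged by a factor $\lambda$. Nothing is assumed about the distribution, or about the way the metric varies from point to point.

If each metric stresses a single direction and $\lambda$ is a suitable multiple of $\log n$, a rule given only the $n$ samples comes within a factor $O(L\log^2 n)$ of the best such bound. The factor $L$ is necessary, and so is the enlargement, up to a factor $(\log\log n)^2$. If $L\ge3$ and a metric may stress two directions arbitrarily strongly, no number of samples suffices uniformly over distributions. Every family of ellipsoids closed under similarities behaves in one of these two ways.

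The rule is not claimed to be computationally efficient.

## I. INTRODUCTION

Consider supervised discrimination between classes $\omega_1$ and $\omega_2$. An observation $x\in\mathbb R^L$, $L\ge2$, has mixture distribution $P$. Its label $Y$ is 1 for $\omega_1$ and 0 for $\omega_2$, and $\eta(x)$ is the probability that $Y=1$ given $x$. A *problem* is any pair consisting of a Borel probability $P$ and a Borel function $\eta:\mathbb R^L\to[0,1]$. From $N$ independent classified samples a rule forms an estimate $\hat\eta$, whose risk is

$$r_N=\mathbb E\int(\hat\eta-\eta)^2\,dP. \tag{1}$$

Decisions are made by substituting $\hat\eta$ into the Bayes rule. More than two classes are treated in Section IV.

The k-Nearest Neighbor (k-NN) estimate averages the labels in a tolerance region about the candidate sample. Patrick and Fischer [1] observed that shaping this region by a local metric acts as a local reduction of dimension. They warned that fitting the metric to the training data voids their distribution-free analysis. They also conjectured, informally, that metrics supplied a priori are of great importance to pattern recognition. Short and Fukunaga [2] and Hastie and Tibshirani [3] later proposed local metrics which, for two classes, stress one discriminant direction at each point.

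For a fixed metric, the *size* of the region need not be known a priori. This was shown for kernel estimates by Lepski, Mammen, and Spokoiny [4], for k-NN regression by Kpotufe [5], and for classification under general distributions by Balsubramani, Dasgupta, Freund, and Moran [6]. These arguments rely on the regions about a point being nested.

Less is known about *shape*. Goldenshluger and Lepski [7] select among rotated anisotropic kernels in the white noise model. Their bound involves the bias of a given kernel averaged over other points, so a shape must suit more than the candidate. Hatko [8] proves consistency for certain families of distances, and Kuzborskij and Cesa-Bianchi [9] learn one global metric. Kokot, Hemmady, Thiyageswaran, and Meila [10] obtain rates for a learned local metric when the density and the regression function are smooth.

Our goal is to decide the conjecture of [1] in a distribution-free form. We compare rules having no a priori metric with the bias–variance bound of the best local metrics, where the bias is measured on an enlarged region. There are two findings. *First*, metrics which stress one direction at each point can be dispensed with. With a logarithmic enlargement the cost is a factor $CL\log^2n$, for every distribution and however irregularly the direction varies. The proof also gives a data reduction theorem.

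*Second*, metrics which can stress two directions arbitrarily strongly, in dimension at least three, cannot be dispensed with. For every sample size and every rule, there is a problem on which the rule fails, while the nearest neighbor rule with those metrics needs only a few samples.

Section II defines the standard of comparison. Data reduction is treated in Section III and the rule in Section IV. Section V gives the upper and lower bounds, and Section VI an example. Throughout, $C$ and $c$ denote positive absolute constants; in particular, they do not depend on $L$.

## II. LOCAL TOLERANCE REGIONS

Ellipsoids are closed and nondegenerate, with semiaxes $a_1\ge\dots\ge a_L$. An ellipsoid $E$ centered at $x$ is the unit ball of a local metric at $x$. Its *coverage* is $P(E)$, and $\lambda E$ denotes its dilate about $x$.

Call $E$ *oblate* if $a_1=\dots=a_{L-1}$, and call this common value its *radius*. The oblate ellipsoids are the balls of the metrics

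$$\rho(y,x)^2=|y-x|^2+\tau\langle y-x,u\rangle^2,\qquad \tau\ge0,\quad |u|=1. \tag{2}$$

The stressed direction $u$ is the *normal* of $E$. In the plane, every ellipse is oblate.

Fix a problem, a family $\mathscr E$ of ellipsoids, an integer $n\ge2$, and $\lambda\ge1$. A Borel function $e:\mathbb R^L\to(0,1]$ is *attainable* if every $x$ with $e(x)<1$ is the center of some $E_x\in\mathscr E$ such that

$$P(E_x)\ge\frac1{n\,e(x)^2},\qquad |\eta(y)-\eta(x)|\le e(x)\quad\text{for all }y\in\lambda E_x. \tag{3}$$

The *ideal risk* is

$$R_{n,\lambda}(\mathscr E)=\inf\Big\{\int e^2\,dP:\ e\text{ attainable}\Big\}. \tag{4}$$

We write $R_{n,\lambda}$ when $\mathscr E$ consists of all oblate ellipsoids. Since coverages are at most 1, both $e^2$ and the ideal risk are at least $1/n$.

A user who is told the metrics and the numbers of neighbors achieves the accuracy $e$ from $n$ samples. Indeed, put $m=nP(E_x)$ and average the labels of the $v=\lceil m/2\rceil$ nearest samples in the metric of $E_x$. By Chebyshev's inequality they all lie in $E_x$, except with probability at most $4/m$. The mean square error at $x$ is therefore at most

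$$e(x)^2+\frac1{4v}+\frac4m\le6e(x)^2. \tag{5}$$

Definition (4) has three features which a distribution-free comparison requires. It is a bound rather than the exact error of the informed user. It restricts $\eta$ on the whole ellipsoid, including points outside the support of $P$, where $\eta$ may be given its most favorable values. Finally, it contains the enlargement $\lambda$. Theorem 4 and the remarks in Appendix III show that none of the three can be dropped.

## III. DATA REDUCTION

A *patch* is a set of the form

$$Q=\{y:\ |y-o|\le D,\ \ |\langle y-o,u\rangle|\le h\}.$$

A *table* is a finite ordered list of entries. Each entry consists of a patch, a *level* $j\ge1$, and a *value* in $[0,1]$ which is a multiple of $2^{-j}$.

A table defines a function $g$ as follows. Given $x$, start from the number $1/2$. For $j=1,2,\dots$, find the first entry of level $j$ whose patch contains $x$. If there is one, and its value is within $36\cdot2^{-j}$ of the current number, replace the current number by that value. The final number is $g(x)$. Thus each level is a decision list [11], and the levels are reconciled by a comparison of the kind used in [4].

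THEOREM 1. *Let $n\ge2$ and $\lambda\ge600$. For every problem there is a table, with levels at most $\log_2n$ and with at most*

$$4\,n^{1+1200/\lambda}\,R_{n,\lambda}\,\log_2n \tag{6}$$

*entries, such that $\int(g-\eta)^2dP\le2\cdot10^4R_{n,\lambda}$.*

When $\lambda\ge600\log_2n$, the factor $n^{1200/\lambda}$ is at most 4. If the informed user takes about $v$ neighbors everywhere, with squared bias of order $1/v$, the table then has $O((n/v)\log n)$ entries. This count does not depend on $L$.

The proof is given in Appendices I and II, and runs as follows. From a point $x$, step to a point of $E_x$ at which $e$ is much smaller, and repeat. The walk ends quickly, at an ellipsoid which carries a definite share of $\int e^2dP$. Few such ellipsoids can be disjoint, so the walks gather into few clusters. (Maximal separated families are a familiar device in nearest neighbor condensing; see [12].)

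The difficulty is that a cluster may be an arbitrarily complicated set. However, an enlarged oblate ellipsoid contains a large piece of a hyperplane. This piece is a wall which clusters with other values of $\eta$ cannot cross. It follows that one patch separates a cluster from all larger clusters with substantially different values.

## IV. DECISION RULES AND IMPLEMENTATION

For $0\le m\le N$, let $\mathscr G_m$ be the class of functions defined by tables with $m$ entries and levels at most $\log_2N$. Given training samples $(x^i,Y^i)$, the rule is:

Choose $m$ and $\hat\eta\in\mathscr G_m$ to minimize

$$\frac1N\sum_{i=1}^N\big(\hat\eta(x^i)-Y^i\big)^2+C_0\frac{(m+1)L\log N}{N}, \tag{7}$$

where $C_0$ is a sufficiently large absolute constant.

The rule is not told $P$, $n$, $\lambda$, or any local metric. It chooses its regions and its values from the same data. After this preprocessing the samples are discarded, and recognition uses $O(mL)$ stored numbers and arithmetic operations. We give no efficient method for the minimization itself.

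If the Bayes error is zero, deciding $\omega_1$ when $\hat\eta\ge1/2$ has error probability at most $4r_N$. With $M$ classes, apply (7) to the indicator of each class and substitute the estimates $\hat\eta_i$ into the Bayes rule. For any loss matrix with entries in $[0,1]$, the excess risk at $x$ is at most $\sum_i|\hat\eta_i(x)-\eta_i(x)|$. The overall excess risk is therefore at most the sum of the square roots of the $M$ risks (1). Each class is then compared with its own best local metrics.

## V. THEORETICAL PERFORMANCE

THEOREM 2. *For every problem, all $2\le n\le N$, and all $\lambda\ge600$, rule (7) satisfies*

$$r_N\le C\Big(1+\frac{L\,n^{1+1200/\lambda}\log n\,\log N}{N}\Big)R_{n,\lambda}. \tag{8}$$

*In particular, if $\lambda\ge600\log_2n$, then*

$$r_n\le C\,L\,(\log n)^2\,R_{n,\lambda}. \tag{9}$$

*Proof.* We use the following form of the complexity regularization theorem [13, Theorem 12.1]. Let $\mathscr G_0,\dots,\mathscr G_N$ be classes of $[0,1]$-valued functions, where $\mathscr G_m$ has at most $K_m$ distinct restrictions to any $2N$ points. There is an absolute constant $C_1$ such that least squares with a penalty $p(m)\ge C_1(\log K_m+m+1)/N$ has risk at most

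$$2\min_m\Big\{p(m)+\inf_{g\in\mathscr G_m}\int(g-\eta)^2dP\Big\}+\frac{C_1}N. \tag{10}$$

A patch is the intersection of a ball and two half-spaces. Balls and half-spaces each have Vapnik–Chervonenkis dimension $L+1$. There are at most $3N$ choices of level and value for an entry. Hence we may take

$$K_m=\big[3N(2N+1)^{3L+3}\big]^m,$$

and the penalty in (7) is large enough.

If the number (6) exceeds $N$, then (8) follows from $r_N\le1$. Otherwise, insert the table of Theorem 1 into (10), and use $nR_{n,\lambda}\ge1$ to absorb the terms not containing $m$. ∎

Now let $\mathscr E$ be any nonempty family of ellipsoids closed under similarities, that is, under translations, orthogonal maps, and changes of scale. Put

$$K(\mathscr E)=\sup_{E\in\mathscr E}\ a_1(E)/a_{L-1}(E).$$

This number is infinite exactly when the family can stress two directions arbitrarily strongly relative to a third.

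THEOREM 3. *Let $\mathscr E$ be closed under similarities.*

(a) *If $K(\mathscr E)<\infty$, then for every problem, every $n\ge2$, and every $\lambda\ge600K(\mathscr E)\log_2n$, rule (7) satisfies*

$$r_n\le C\,L\,(\log n)^2R_{n,\lambda}(\mathscr E).$$

(b) *If $K(\mathscr E)=\infty$, then for every $\lambda\ge1$, every $N$, and every rule using $N$ samples, there is a problem with Bayes error zero for which*

$$r_N\ge\frac1{16},\qquad\text{while}\qquad R_{n,\lambda}(\mathscr E)\le\frac4n\quad\text{for all }n\ge2.$$

*On this problem the single nearest neighbor rule, with suitable local metrics from $\mathscr E$ and $n$ samples, errs with probability at most $(3/4)^n$.*

For (a), write $K=K(\mathscr E)$. Lengthening the semiaxes $a_2,\dots,a_{L-1}$ of $E$ to $a_1$ gives an oblate $E'$ with $E\subset E'\subset KE$. Thus $R_{n,\lambda/K}\le R_{n,\lambda}(\mathscr E)$, and (9) applies. Part (b) is proved in Appendix III, as is the next theorem.

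THEOREM 4. *Let $n\ge2L$, $\lambda\ge1$, and $T=\lceil(2\lambda+1)\log2\lambda\rceil+2$. For every rule using $n$ samples, there is a problem with Bayes error zero for which*

$$r_n\ge c\,\max\{L,\ n^{1/T}/T\}\,R_{n,\lambda}. \tag{11}$$

Hence the factor $L$ in (9) is necessary. For each fixed $\lambda$, every rule loses a power of $n$. A loss which is only a power of $\log n$ requires $\lambda$ to be at least of order $\log n/(\log\log n)^2$.

The enlargement can be removed for regular distributions. Suppose that $P$ has a density between $1/b$ and $b$ on the unit cube. Let $R'$ be the ideal risk with $\lambda=1$ for oblate ellipsoids contained in the cube. Shrinking each ellipsoid by the factor $\lambda$ divides its coverage by at most $b^2\lambda^L$, so $R_{n,\lambda}\le b^2\lambda^LR'$. By (9), $r_n$ is then at most $(\log n)^{L+2}R'$, times a constant depending on $b$ and $L$.

## VI. EXAMPLE

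Let a closed $C^2$ curve in $\mathbb R^L$ have length $\ell$ and reach at least 1. For $x$ at distance less than 1 from the curve, let $t(x)$ be the arc length coordinate of the nearest point. Suppose that $\eta(x)$ is there a function of $t(x)$ with Lipschitz constant 1. This is a one-dimensional continuous index model, as in [10].

Let $N\ge3$ and $\lambda=600\log_2N$. Let $P$ be *any* distribution supported within distance $\sigma\le1/(14\lambda)$ of the curve. The curvature is at most 1, and $t$ is constant on normal discs of radius less than 1. Also, $t$ is locally 2-Lipschitz within distance $1/2$ of the curve [14].

Cut the curve into $\lceil\ell/h\rceil$ arcs of length at most $h\le1/(14\lambda)$, and divide the support into the corresponding cells. If $x$ and $y$ share a cell and $u$ is the unit tangent at $t(x)$, then

$$|y-x|\le2\sigma+h,\qquad|\langle y-x,u\rangle|\le2h.$$

The oblate ellipsoid $E_x$ with normal $u$, radius $3(\sigma+h)$, and short semiaxis $3h$ therefore contains the cell of $x$. Its dilate $\lambda E_x$ stays within $1/2$ of the point of the curve nearest to $x$, and $|\eta-\eta(x)|\le6\lambda h$ on it. Summing over the cells,

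$$R_{n,\lambda}\le36\lambda^2h^2+\lceil\ell/h\rceil/n.$$

Take $n=\lceil N/(L\log^2N)\rceil$ and $h=(\ell/(\lambda^2n))^{1/3}$. Then (8) gives

$$r_N\le C\big(\ell L\log^3N/N\big)^{2/3}.$$

(If $n<2$ or $h>1/(14\lambda)$, this bound is trivial.) Rule (7) thus attains the one-dimensional rate, up to logarithms and a factor $L^{2/3}$, without being told that there is a curve.

## CONCLUSIONS

Measured by the ideal risk (4) with a logarithmic enlargement, the worth of a priori local metrics from a family closed under similarities is decided by the ratio $a_1/a_{L-1}$. If it is bounded, the metrics save at most a factor $CL\log^2n$ in risk, under every distribution. If it is unbounded, no distribution-free sample size replaces them, and the conjecture of [1] holds in a strong form.

We have not determined the best power of $\log n$ in (9). The exponents of $n$ in (8) and (11) differ by a factor of order $\log\lambda$. Whether (9) can be achieved in polynomial time is also left open.

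## APPENDIX I. Separation of Clusters

Let $B(o,D)$ denote the closed Euclidean ball. A *chain* of length $l$ in a family $\mathscr F$ of ellipsoids is a sequence of points $p_0,\dots,p_l$ such that each pair $p_{i-1},p_i$ lies in some member $E_i$ of $\mathscr F$.

A *$q$-cluster* is a nonempty family $\mathscr F$ of oblate ellipsoids, with bounded radii, such that any two points of its union are joined by a chain in $\mathscr F$ of length at most $q$. Its *size* is the supremum of the radii. Its *halo* is the union of the sets $\lambda E$, $E\in\mathscr F$.

LEMMA 1. *Let $q\ge1$ and $\lambda\ge200q$, and let $\mathscr F$ be a $q$-cluster of size $\rho$. There is a patch $Q$ containing the union of $\mathscr F$ with the following property. If $\mathscr F'$ is a $q$-cluster of size at least $\rho$ whose halo is disjoint from that of $\mathscr F$, then $Q$ does not meet the union of $\mathscr F'$.*

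*Proof.* Let $U$ be the union of $\mathscr F$. Choose $E^*\in\mathscr F$ of radius at least $\rho/2$, with center $o$ and normal $u$. Put

$$\varphi(y)=\langle y-o,u\rangle,\qquad D=2q\rho,\qquad h=\sup_U|\varphi|,\qquad Q=B(o,D)\cap\{|\varphi|\le h\}.$$

Each step of a chain in $\mathscr F$ has length at most $2\rho$, so $U\subset Q$.

Suppose that a point $z'$ of $Q$ lies in the union of such an $\mathscr F'$. Some member of $\mathscr F'$ has radius at least $\rho/2$. Follow a chain of length at most $q$ from $z'$ to its center. Stop at the first point $p$ which belongs to any member $E'\in\mathscr F'$ of radius at least $\rho/2$. The members used before stopping have radius less than $\rho/2$, so the chain from $z'$ to $p$ lies in $B(o,2D)$.

Let $u'$ be the normal of $E'$, signed so that $\alpha=\langle u,u'\rangle\ge0$. Put

$$\psi(y)=\langle y-p,u'\rangle,\qquad W=B(o,40D).$$

The contradiction is obtained in three parts.

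PART 1. *The set $W\cap\{\varphi=0\}$ lies in the halo of $\mathscr F$, and $W\cap\{\psi=0\}$ lies in the halo of $\mathscr F'$.*

Let $y\in W$ and $\psi(y)=0$. Then $y-p$ is orthogonal to $u'$ and has length at most $42D$. In the norm defined by $E'$, the distance from $y$ to the center of $E'$ is therefore at most

$$1+\frac{42D}{\rho/2}=1+168q\le\lambda.$$

The same argument applies to $\varphi$, $o$, and $E^*$. In particular, $\psi(o)\ne0$ and $\varphi(p)\ne0$. Write $d=|\psi(o)|$.

PART 2. *We have*

$$|\psi(z)-\psi(o)|\le d/20\quad\text{for all }z\in U,\qquad\qquad|\varphi(z')|\ge0.95\,|\varphi(p)|. \tag{12}$$

The argument is of Harnack chain type. Its single step is the elementary property of symmetric convex sets which underlies the regions of Macbeath [15].

Take a chain $o=p_0,\dots,p_l=z$ in $\mathscr F$ with $l\le q$, and consider the segment

$$p_{i-1}+\theta(p_i-p_{i-1}),\qquad|\theta|\le25q.$$

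It lies in $(1+50q)E_i\subset\lambda E_i$. It also lies in $B(o,2D+50q\rho)\subset W$. By Part 1, the affine function $\psi$ has no zero on it. Hence

$$|\psi(p_i)-\psi(p_{i-1})|\le\frac{|\psi(p_{i-1})|}{25q}.$$

It follows that $\psi(z)/\psi(o)$ lies between $(1-\frac1{25q})^q\ge0.96$ and $(1+\frac1{25q})^q\le1.05$. This is the first inequality of (12).

The chain in $\mathscr F'$ from $p$ back to $z'$ also has at most $q$ steps, each of length at most $2\rho$, and lies in $B(o,2D)$. The same argument, with $\varphi$ in place of $\psi$, gives the second inequality.

PART 3. Write $u'=\alpha u+w$, with $w$ orthogonal to $u$. Then

$$\psi(y)=\psi(o)+\alpha\varphi(y)+\langle y-o,w\rangle.$$

By Part 1, $\psi$ has no zero on $W\cap\{\varphi=0\}$. Moving from $o$ in the directions $\pm w$, we find $40D|w|\le d$. Therefore

$$|\psi(y)-\psi(o)-\alpha\varphi(y)|\le d/20\qquad\text{for }y\in B(o,2D). \tag{13}$$

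For $z\in U$, (12) and (13) give $\alpha|\varphi(z)|\le d/10$. Thus $\alpha h\le d/10$.

Since $\psi(p)=0$, (13) also gives $\alpha|\varphi(p)|\ge0.95d$. By (12), $\alpha|\varphi(z')|\ge0.9d>\alpha h$. This contradicts $z'\in Q$. ∎

## APPENDIX II. Proof of Theorem 1

Write $R=R_{n,\lambda}$. Choose an attainable $e$ with $\int e^2dP\le2R$, and oblate ellipsoids $E_x$ satisfying (3). Put

$$t=\lfloor\lambda/600\rfloor,\qquad\Gamma=\max\{4,n^{1/t}\},\qquad q=2t+1.$$

Then $\Gamma\le4n^{1200/\lambda}$ and $\lambda\ge200q$.

PART 1 (Terminal points). Call a point $z$ with $e(z)<1$ *terminal* if $e(y)^2>e(z)^2/\Gamma$ for every $y\in E_z$. For a terminal point, (3) gives

$$\int_{E_z}e^2\,dP\ge\frac{P(E_z)e(z)^2}{\Gamma}\ge\frac1{n\Gamma}.$$

A set of terminal points with pairwise disjoint ellipsoids therefore has at most

$$2n\Gamma R \tag{14}$$

members.

Any $z_0$ with $e(z_0)<1$ starts a sequence $z_0,z_1,\dots$ with $z_{i+1}\in E_{z_i}$ and $e(z_{i+1})^2\le e(z_i)^2/\Gamma$, continued until a terminal point $z_l$ is reached. Since $1/n\le e(z_l)^2<\Gamma^{-l}$, we have $l\le t-1$.

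PART 2 (Strings). Let $J=\lfloor\frac12\log_2n\rfloor$. For $1\le j\le J$, put $\varepsilon=2^{-j}$ and $Z_j=\{z:e(z)\le\varepsilon\}$. Choose a maximal set of terminal points in $Z_j$ with pairwise disjoint ellipsoids, and call them the *anchors* of level $j$. Their number is bounded by (14).

For $z=z_0\in Z_j$, choose a sequence as in Part 1. It stays in $Z_j$. By maximality, $E_{z_l}$ meets $E_s$ for some anchor $s$. Fix such an $s$, and call

$$E_{z_0},\dots,E_{z_l},E_s$$

the *string* of $z$ at level $j$. Consecutive members of a string intersect.

Since $\Gamma\ge4$, we have $e(z_i)\le2^{-i}\varepsilon$. Passing through a common point of $E_{z_l}$ and $E_s$, we obtain from (3)

$$|\eta(z_i)-\eta(s)|\le\sum_{k=i}^{l}e(z_k)+e(s)\le3\varepsilon. \tag{15}$$

Consequently, $|\eta-\eta(s)|\le4\varepsilon$ on $\lambda E$ for every member $E$ of the string.

Let $V_A$ be the set of points whose strings, at all levels, contain only ellipsoids of radius at most $A$. As $A\to\infty$ these sets increase to $\mathbb R^L$, so their outer probabilities tend to 1. Fix $A$ so that $V=V_A$ has outer probability at least $1-1/n$. (Because outer probability is used, the choices above need not be measurable.)

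PART 3 (One level). Fix $j$. For each anchor $s$, let $\mathscr F_s$ consist of the members of those level-$j$ strings which start in $Z_j\cap V$ and end with $E_s$. Discard the empty families.

Two points of the union of $\mathscr F_s$ are joined by following one string to $E_s$ and another string back. This uses at most $2t+1$ members, so $\mathscr F_s$ is a $q$-cluster. By Part 2, the halos of $\mathscr F_s$ and $\mathscr F_{s'}$ are disjoint whenever $|\eta(s)-\eta(s')|>8\varepsilon$.

List the clusters in order of nondecreasing size. Enter each in the table at level $j$, with the patch $Q_s$ of Lemma 1. Its value $y_s$ is $\eta(s)$ rounded down to a multiple of $\varepsilon$.

Let $z\in Z_j\cap V$ have anchor $s'$. Then $z$ lies in the union of $\mathscr F_{s'}$, and hence in $Q_{s'}$. The first patch $Q_s$ containing $z$ therefore belongs to a cluster no larger than $\mathscr F_{s'}$. By Lemma 1 the two halos meet, so $|\eta(s)-\eta(s')|\le8\varepsilon$. Together with (15), this gives

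$$|y_s-\eta(z)|\le\varepsilon+8\varepsilon+3\varepsilon=12\cdot2^{-j}. \tag{16}$$

PART 4 (All levels). The table has at most $2Jn\Gamma R$ entries, which is at most (6).

Let $z\in V$, and let $j^*\ge0$ be the largest integer with $e(z)\le2^{-j^*}$. Since $e^2\ge1/n$, we have $j^*\le J$. We claim that, for $j\le j^*$, the current number after level $j$ is within $12\cdot2^{-j}$ of $\eta(z)$. This is clear for $j=0$. If it holds for $j-1$, then by (16) the value found at level $j$ is within $36\cdot2^{-j}$ of the current number. That value is therefore adopted, and (16) gives the claim.

The later levels move the number by at most $36\cdot2^{-j^*}$ in all. Hence

$$|g(z)-\eta(z)|\le48\cdot2^{-j^*}\le96\,e(z).$$

The set on which $|g-\eta|\le96e$ is Borel and contains $V$, so it has probability at least $1-1/n$. Therefore

$$\int(g-\eta)^2dP\le96^2\cdot2R+\frac1n\le2\cdot10^4R.\qquad∎$$

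## APPENDIX III. Lower Bounds

In each construction, $P$ consists of finitely many atoms, labeled 0 or 1. There are $m$ *free* atoms, each of probability $\mu$, whose labels are arbitrary. The other labels are fixed.

If the free labels are chosen by fair coin tosses, the label of a free atom absent from the sample is independent of the sample. By the usual averaging argument [16, Chap. 7], every rule therefore has, for some labeling,

$$r_N\ge\tfrac14m\mu(1-\mu)^N. \tag{17}$$

This holds even if the rule knows $P$.

For each labeling we give every atom $z$ an ellipsoid $E_z$ centered at $z$, such that $\lambda E_z$ and $\lambda E_{z'}$ are disjoint whenever the labels of $z$ and $z'$ differ. Let $\eta$ be the indicator of the union of the sets $\lambda E_z$ with label 1. Take $e(z)^2=\min\{1,1/(nP(E_z))\}$ at the atoms, and $e=1$ elsewhere. The ideal risk is then at most

$$\sum_z\frac{P(\{z\})}{nP(E_z)}. \tag{18}$$

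*Case 1. Proof of Theorem 3(b).* Here $L\ge3$. In a three-dimensional coordinate subspace, put mass $1/4$ at $(0,0,1)$ with label 1, and mass $1/4$ at $(0,0,-1)$ with label 0. Take $m=N$ free atoms $x_i=(\cos\theta_i,\sin\theta_i,0)$, with distinct $\theta_i\in(0,\pi)$ and $\mu=1/(2N)$.

Draw the line through $x_i$ and the heavy atom having the same label. These lines lie in distinct planes through the third axis, and each meets that axis only at its heavy atom. Lines with different labels are therefore disjoint.

Choose $E_{x_i}\in\mathscr E$ with its longest semiaxis running from $x_i$ to that heavy atom. Place its two shortest axes in the three-dimensional subspace, and the others orthogonal to it. The projection of $E_{x_i}$ on the subspace has semiaxes $a_1=\sqrt2$, $a_{L-1}$, and $a_L$. Since $K(\mathscr E)=\infty$, the last two can be made arbitrarily small. Give the heavy atoms sufficiently small members of $\mathscr E$. Dilates with different labels then have disjoint projections, and so are disjoint.

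Every coverage is at least $1/4$, so (18) is at most $4/n$. The nearest neighbor of $z$ in the metric of $E_z$ has the correct label unless $E_z$ contains no sample, an event of probability at most $(3/4)^n$. On the other hand, (17) gives

$$r_N\ge\tfrac18\Big(1-\frac1{2N}\Big)^N\ge\frac1{16}.\qquad∎$$

*Case 2. The factor $L$ in Theorem 4.* Take $L+1$ affinely independent atoms. Let $L-1$ of them be free, with $\mu=1/n$. The other two have labels 0 and 1 and share the remaining mass equally, so each has mass at least $1/4$.

Some nonconstant affine function agrees with the labels. The two classes thus lie in two parallel hyperplanes. Give each atom a sufficiently thin oblate ellipsoid along its hyperplane, large enough to contain the heavy atom there.

Then (18) is at most $4/n$, while (17) is at least $(L-1)/(16n)$. The ratio is at least $L/128$.

*Case 3. The factor $n^{1/T}/T$ in Theorem 4.* Put

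$$s=T-2,\qquad\beta=\frac{2\lambda}{2\lambda+1},\qquad\gamma=\big\lfloor(n/10)^{1/T}\big\rfloor.$$

Then $\lambda\beta^s\le1/2$. If $\gamma<2$, then $n^{1/T}\le20$ and Case 2 suffices. Assume therefore that $\gamma\ge2$.

Work in a coordinate plane. The free atoms are $x_i=(3i,0)$, $1\le i\le\gamma$, with $\mu=1/n$. For $0\le j\le s$, place atoms

$$x_{ij}^{\pm}=x_i+\beta^j(-1,\pm1),\qquad\text{each of mass }\gamma^{s+1-j}/n.$$

The total mass so far is at most $5\gamma^T/n\le1/2$. Divide the remainder equally between two heavy atoms at $(0,\pm1)$. Atoms above the horizontal axis have label 1, and atoms below it have label 0.

Assign to each atom a segment centered at it.

- An atom at height $\pm1$ receives a horizontal segment containing the heavy atom at that height.
- For $j\ge1$, the segment of $x_{ij}^\pm$ ends at $x_{i,j-1}^\pm$. Its $\lambda$-dilate consists of the points $x_i+\theta(-1,\pm1)$ with $\beta^j/2\le\theta\le3\beta^j/2$.
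- The segment of $x_i$ ends at whichever of $x_{is}^\pm$ has the same label. Its $\lambda$-dilate is contained in the set of points $x_i+\theta(-1,\pm1)$ with $|\theta|\le1/2$.

Dilates of the first two kinds remain in their own open half-planes. Dilates of the third kind are mutually disjoint and do not reach the heights $\pm1$. If $x_i$ has label 0, its dilate enters the upper half-plane only at points $x_i+\theta(1,1)$ with $0<\theta\le1/2$. Such a point lies on a ray $x_{i'}+\theta'(-1,1)$ only if $2\theta=3(i'-i)$, which is impossible. The case of label 1 is symmetric.

Thus dilated segments with different labels are disjoint. Replace each segment by an oblate ellipsoid having that segment as a long axis, with normal in the plane. By compactness, the dilates remain disjoint when these ellipsoids are sufficiently thin.

There are $\gamma(2s+1)$ atoms not at height $\pm1$. The ellipsoid of each contains an atom $\gamma$ times as heavy, so each contributes at most $1/(n\gamma)$ to (18). The atoms at heights $\pm1$ contribute at most $4/n$ together. With (17), we obtain

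$$R_{n,\lambda}\le\frac{2T+1}{n},\qquad r_n\ge\frac{\gamma}{16n}.$$

Since $\gamma\ge n^{1/T}/20$, Cases 2 and 3 prove (11). ∎

*Remarks.* The atoms are inessential. Enlarge all the ellipsoids slightly, keeping dilates with different labels disjoint. Each atom can then be spread into a continuous density on a small ball, whose points use translates of the enlarged ellipsoid. The lower bounds therefore also hold for continuous class densities, as assumed in [1].

In Case 2 the informed nearest neighbor rule errs with probability at most $(3/4)^n$. No bound like (9) can therefore hold with its exact error in place of (4).

Finally, suppose that (3) were required only for $P$-almost every $y$. Then the lines of Case 1 could cross away from the atoms. That construction could be carried out in the plane, with no three atoms collinear, and (9) would fail.
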